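# Learning Horn Definitions with Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear Horn definition is a non-recursive first-order Horn definition whose clauses may constrain real-valued arguments by linear equations and non-strict linear inequalities. We show that definitions with any number of equations and at most one inequality per clause are exactly learnable in polynomial time from equivalence and ground membership queries. With two inequalities per clause, the problem is as hard as learning DNF. Non-ground queries overcome this barrier. All linear Horn definitions are exactly learnable in polynomial time from equivalence and subsumption queries. Every class that can be recognized and matched against examples in polynomial time is PAC-learnable in polynomial time from entailment queries with disjunctive conclusions. We apply these results to goal-decomposition rules with metric time and resources.

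**Keywords** Horn Definition, Linear Constraints, Learning from Entailment, Queries, Essential Convexity, PAC-learning, Planning.

## §1 Introduction

Reddy and Tadepalli [17] proved that non-recursive first-order Horn definitions are exactly learnable from equivalence and membership queries, and used this result to learn goal-decomposition rules (d-rules) for planning. Among the extensions needed for practical planning and scheduling, they listed real numbers and background theories. In this paper, we add the background theory of linear real arithmetic, in which deadlines, durations and resource limits are expressed.

Two foundations of their algorithm fail in this setting. First, without numbers, it makes no difference whether the teacher classifies a ground example, decides entailment of a non-ground clause, or checks subsumption by a single target clause. With numbers, these are three different queries. Second, without numbers, repeated least general generalization reaches a target clause in a few steps. With numbers it forms convex hulls, which can grow forever.

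We prove a learnability result for each of the three queries. Throughout, definitions are non-recursive, coefficients are rational, inequalities are non-strict, and every numeric variable of a target clause is an argument of an atom.

1. **Ground membership queries.** Definitions with arbitrarily many equations and at most one inequality per clause are exactly learnable in polynomial time from equivalence and membership queries (Corollary 3.1). The numbers of clauses, literals and variables and the arities are unbounded, and function symbols are allowed. Allowing a second inequality makes the problem as hard as learning DNF (Theorem 3.2).

2. **Subsumption queries.** All linear Horn definitions are exactly learnable in polynomial time from equivalence and subsumption queries (Theorem 3.3).

3. **Entailment queries.** Every class with polynomial-time recognition and ground matching is PAC-learnable in polynomial time from entailment queries with disjunctive conclusions (Theorem 3.4). For unions of polyhedra in any dimension, which include DNF, ordinary Horn clauses suffice as queries.

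The first and third results come from one algorithm (Theorem 3.1). Given any linear Horn definition as target, it either learns the target from ground queries or finds a *notch*: a positive line segment lying between two negative examples. A definition with one inequality per clause has no notch. Once a notch is known, entailment queries can be made to decide satisfiability, and the learner can use them to search for a consistent hypothesis. Thus the feature that obstructs learning from ground queries is also the source of the power of non-ground ones.

The main difficulty is that relational structure and geometry must be learned together. One target clause can match a scene in exponentially many ways, each contributing its own polyhedron, and the learner cannot efficiently match even its own hypothesis. Our algorithm therefore generalizes portions of the *boundary* of the target, using products of scenes and lexicographically perturbed queries. It never searches for a match.

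Section 2 gives the definitions. Section 3 presents the learning problem, the algorithms and their proofs. Section 4 applies the results to d-rules. Section 5 discusses earlier work and the remaining restrictions.

## §2 Preliminaries

**Definition 2.1** A predicate has *symbolic* arguments, which are first-order terms, and *numeric* arguments. A **skeleton** consists of a head atom with the goal predicate and a finite list of body atoms with other predicates. Its numeric arguments are pairwise distinct variables, called **slots**. A **valuation** assigns a real number to each slot.

We use homogeneous coordinates. For a skeleton $S$, the vector space $V_S$ has one coordinate per slot and one additional, last coordinate. A **point** is a vector whose last coordinate is positive. It represents the valuation obtained by dividing by that coordinate. We write $\bar w$ for $-w$.

**Definition 2.2** A **guard** on $S$ is a finite set of linear forms $f$ on $V_S$ with integer coefficients, read as the conjunction of the constraints $f\ge0$. An equation is a pair $f,-f$. A **clause** is a skeleton with a guard, and a **linear Horn definition** is a finite set of clauses. It is **one-sided** if every guard consists of equations and at most one further inequality.

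**Definition 2.3** A **match** $\theta:B\to S$ is a substitution for the symbolic variables of $B$, together with a map from the atoms of $B$ to those of $S$. The map sends head to head, and each atom, after substitution, must have the predicate and symbolic arguments of its image. The match is **onto** if every atom of $S$ is an image.

A match induces a linear map $\theta^*:V_S\to V_B$, which gives each slot the value of its image and preserves the last coordinate.

**Definition 2.4** For a clause $C=(B,G)$ and a match $\theta:B\to S$, the guard $\{f\circ\theta^*:f\in G\}$ is a **piece** of $C$ on $S$. The clause **covers** a point on $S$ if the point satisfies one of these pieces.

The **product** $S\times S'$ is Plotkin's least general generalization [16], with fresh slots. Its head generalizes the two heads, and it has one body atom for each pair of body atoms with the same predicate. Each of its atoms is no larger than the two from which it comes. It has projections $\pi:S\times S'\to S$ and $\pi':S\times S'\to S'$. Any two matches $\theta:B\to S$ and $\theta':B\to S'$ have a **pairing** $\langle\theta,\theta'\rangle:B\to S\times S'$ whose projections are $\theta$ and $\theta'$.

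We regard a vector on $S$ also as a vector on $S\times S'$, through $\pi^*$, and as a vector on any skeleton obtained from $S$ by deleting body atoms.

The following measure bounds the length of a chain of generalizations. Let $\rho(h)$ be the number of symbol occurrences in the symbolic arguments of $h$, minus the number of distinct symbolic variables, as in Reynolds [18]. For a subspace $L\subseteq V_h$, the **rank** of $(h,L)$ is the lexicographically ordered triple

$$(\text{number of atoms of }h,\ -\rho(h),\ \dim L).$$

**Lemma 2.1** Let $\pi:h'\to h$ be onto, and let $\pi^*L\subseteq L'$. Then $(h',L')$ has higher rank than $(h,L)$, unless $\pi$ is an isomorphism and $\pi^*L=L'$. For skeletons with at most $l$ atoms, each of size at most $N$, there are $O(l^3N^2)$ ranks.

**Proof.** The skeleton $h'$ has at least as many atoms as $h$. If the numbers are equal, then $h$ is a substitution instance of $h'$. A substitution increases $\rho$ unless it is a renaming of variables. In that case $\pi$ is an isomorphism, and the claim follows by comparing dimensions. The three components of the rank take $O(l)$, $O(lN)$ and $O(lN)$ values. □

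## §3 Learning Linear Horn Definitions

We first state the learning problem and develop the geometric tools. We then treat the three kinds of query in turn.

### 3.1 Learning Problem

The target is denoted by $\Sigma$. It has at most $n$ clauses, at most $l$ atoms per clause, and size at most $b$ bits, where $n,l\le b$. In particular, a guard has at most $b$ forms, and the absolute values of the coefficients of a form sum to at most $2^b$. The same bounds hold for pieces. Unless another clause is named, a piece means a piece of a target clause.

**Definition 3.1** A point on $S$ is **positive** if a target clause covers it, and **negative** otherwise. An **instance** $(S,c)$ is a skeleton without symbolic variables together with a rational point.

An instance is a ground Horn clause, and it is positive exactly when $\Sigma$ entails it. We write $N$ for the size of the largest example received, including the bits of its numbers.

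**Definition 3.2**

- A **membership query** asks whether an instance is positive.
- An **equivalence query** asks whether a definition has the same positive instances as $\Sigma$. If not, it returns a counterexample.
- A **subsumption query** gives a skeleton $S$ and a finite list of polyhedra of valuations of $S$. It asks whether one piece contains them all.
- An **entailment query** gives skeletons $S_1,\dots,S_r$ and a polyhedron of joint valuations of their slots. It asks whether every such valuation is positive on at least one $S_i$.

Polyhedra in queries are given by non-strict linear inequalities, possibly with auxiliary variables. As in [17], symbolic variables are replaced by fresh constants before a query is asked. This does not change the pieces.

The list in a subsumption query can be replaced by its closed convex hull, which has a short description with auxiliary variables [3]. The query thus asks whether one target clause subsumes one given clause.

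An entailment query with $r=1$ asks whether $\Sigma$ entails a Horn clause. For $r>1$, it asks about a disjunction of goals in separate scenes. This is ordinary clausal entailment if all atoms of each clause share an extra argument naming the scene. Without numeric arguments, both new queries reduce to membership queries.

**Example 3.1** The clauses $p(x),\,x\le0\to g$ and $p(x),\,x\ge0\to g$ together entail $p(x)\to g$, although neither subsumes it. Thus the strong compactness property used in [17] fails.

Exact learning [1] means finding an equivalent definition in time polynomial in the size of $\Sigma$ and in $N$. In PAC-learning, the learner is given $b$ and $N$ and receives labeled examples from an arbitrary distribution. It outputs a linear Horn definition. As in [17], matching that definition against an instance need not be tractable.

### 3.2 Sequences and Notches

A sequence stands for a point followed by successively smaller perturbations.

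**Definition 3.3** A **sequence** on $S$ is a list $Z=z_0\cdots z_r$ of integer vectors in $V_S$, where $z_0$ is a point. It **satisfies** a form $f$ if the first nonzero value among $f(z_0),\dots,f(z_r)$ is positive, or if all these values are zero. It **lies in** a guard if it satisfies all its forms.

The words *covers*, *positive* and *negative* now apply to sequences. Juxtaposition denotes concatenation. A **shuffle** of two sequences interleaves them, preserving the order within each.

**Lemma 3.1**

(a) If a sequence lies in a guard, so does every nonempty prefix. Hence every extension of a negative sequence is negative.

(b) The forms satisfied by a sequence do not change if we scale a vector positively, add to it a linear combination of earlier vectors, or delete a vector that is such a combination.

(c) If $\varphi:T\to S$ is a match and a clause covers $\varphi^*Z$ on $T$, then it covers $Z$ on $S$. Hence a negative sequence remains negative on a product and after deletion of body atoms.

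(d) If a clause covers $Z$ on $S$ and $Z'$ on $S'$, then it covers every shuffle of them on $S\times S'$.

**Proof.** Parts (a) and (b) follow from the definition, and (c) follows by composing matches. For (d), pairing the two matches gives one piece containing both sequences. The first nonzero value of a form on a shuffle is its first nonzero value on one of the two sequences, and is therefore positive. □

**Lemma 3.2** Let the entries of $Z$ have absolute value at most $M$. Put $K=2^bM$ and $\varepsilon=1/(4K)$, and let $\gamma_i\in\{0\}\cup[1,2]$. If $f$ is a form of a piece or the last coordinate, then $f(\sum_i\gamma_i\varepsilon^iz_i)$ has the sign of the first nonzero $\gamma_if(z_i)$, and is zero if there is none.

In particular, one membership query, on the point $Z(\varepsilon)=\sum_i\varepsilon^iz_i$, decides whether $Z$ is positive.

**Proof.** Every $f(z_i)$ is an integer of absolute value at most $K$. If the first nonzero term has index $j$, its absolute value is at least $\varepsilon^j$. The later terms contribute at most $2K\varepsilon^{j+1}/(1-\varepsilon)<\varepsilon^j$. □

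**Definition 3.4** A **notch** consists of a skeleton, two negative rational valuations $u,v$ on it, and a subsegment of $[u,v]$ with distinct rational endpoints, all of whose valuations are positive.

**Lemma 3.3** A one-sided definition has no notch. For any target, a notch can be computed in polynomial time from two negative sequences and a positive shuffle of them.

**Proof.** Suppose a one-sided definition has a notch. There are finitely many pieces, so one of them contains two distinct points of the positive subsegment. Its equations then hold on the whole line, and its inequality, if any, holds at $u$ or at $v$. That endpoint is positive, a contradiction.

For the second claim, let $X$ be the shuffle. Split the sum $X(\varepsilon)$ as $u+v$, according to the sequence from which each term comes. By Lemma 3.2, $u$ and $v$ are negative points, while $u+\gamma v$ is positive for every $\gamma\in[1,2]$. In particular, $u$ and $v$ are not proportional. Dividing by the last coordinates gives a notch. □

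### 3.3 Learnability from Membership Queries

The algorithm represents a portion of the boundary of the target as follows.

**Definition 3.5** A **wall** is a triple $(h,F,w)$, where $F$ is a sequence on $h$ and $w$ is an integer vector, such that $Fw$ is positive and $F\bar w$ is negative.

By Lemma 3.1(b), $w\notin\operatorname{span}F$. Let $L=\operatorname{span}(F,w)$, and let $\ell$ be the linear form on $L$ that vanishes on $F$ and has $\ell(w)=1$. The **clause of the wall** has skeleton $h$ and the one-sided guard "$z\in L$ and $\ell(z)\ge0$." A wall covers whatever its clause covers.

A piece containing $Fw$ does not contain $F\bar w$. It therefore has a form that vanishes on $F$ and is positive at $w$. We record this fact.

**Proposition 3.1** On $L$, the form $\ell$ is a positive multiple of a form of some piece on $h$.

The next two lemmas construct walls.

**Lemma 3.4 (Search)** Let $z,w$ be integer vectors on $h$. Suppose that either

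(i) $F$ is a sequence, $Fwz$ is positive, and $F\bar wz$ is negative; or

(ii) $F$ is empty, $z$ and $\bar w$ are points, $z\bar w$ is positive, and $\bar w$ is negative.

Using membership queries, we can find in polynomial time a rational $\lambda$ and a positive multiple $t$ of $z+\lambda w$ such that $(h,Ft,w)$ is a wall. In case (ii), $\lambda<0$. The bit length of $t$ is polynomial in $b$ and the bit lengths of $z,w$, independently of $F$.

**Proof.** Let $K$ be $2^b$ times the largest absolute entry of $z,w$. Call $\lambda$ *critical* if $f(z+\lambda w)=0\ne f(w)$ for some form $f$ of a piece. Critical values are fractions whose numerator and denominator have absolute value at most $K$.

Consider the label of $F(z+\lambda w)$ as $\lambda$ varies, with $\lambda<0$ in case (ii). It is constant between consecutive critical values. Immediately above $\lambda$, it is the label of $F(z+\lambda w)w$. Immediately below $\lambda$, it is the label of $F(z+\lambda w)\bar w$.

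In both cases the label is negative for $\lambda<-K$. It is positive for $\lambda>K$ in case (i), and for $-1/K<\lambda<0$ in case (ii).

Take the least $k$ with $2^k>2K^2$, and bisect over the odd multiples of $2^{-k}$, none of which is critical. We obtain two adjacent multiples, the lower labeled negative and the upper positive. A critical value $\lambda$ lies between them. Their distance is less than $1/K^2$, so $\lambda$ is the only fraction there with denominator at most $K$, and continued fractions recover it. Clearing its denominator in $z+\lambda w$ gives $t$. □

**Lemma 3.5 (Build-wall)** Let $Z$ be a positive sequence on $h$, and let $y\in\operatorname{span}Z$ be a negative integer point. Using membership queries, we can find in polynomial time a wall $(h,F,\bar y)$ with $\operatorname{span}(F,y)=\operatorname{span}Z$ whose guard contains the first point of $Z$.

**Proof.** Let $p$ be $Z(\varepsilon)$ scaled to an integer vector, and put $w=\bar y$. By Lemma 3.2, a form of a piece that vanishes at $p$ vanishes on $\operatorname{span}Z$. Thus $py$ is positive. Search, case (ii), gives a wall $(h,t,w)$, where $t$ is a positive multiple of $p+\lambda w$ and $\lambda<0$.

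Starting with $F=t$, consider each $z$ in $Z$. A form of a piece that vanishes on $F$ and $w$ vanishes at $p$, and hence at $z$. Therefore $Fwz$ is positive. The sequence $F\bar wz$ is negative by Lemma 3.1(a). Search, case (i), extends $F$ by one vector. At the end, $\operatorname{span}(F,w)=\operatorname{span}Z$.

Let $f$ be the form given by Proposition 3.1. Since $f(t)=0$, we have $f(p)=-\lambda f(w)>0$. By Lemma 3.2, $f$ is nonnegative at the first point of $Z$. □

The algorithm uses four further procedures. It stops as soon as any of them finds a notch.

**Condense$(h,Z)$** takes a positive sequence $Z$. It tries each body atom in turn, deleting it if $Z$ remains positive. By Lemma 3.1(c), deleting any body atom of the result makes $Z$ negative. Hence every match witnessing that $Z$ is positive is onto, and the result has at most $l$ atoms.

**Register$(h,F,w)$** replaces $h$ by Condense$(h,Fw)$. The result is still a wall. The procedure adds it to a permanent list of *registered* walls and returns it. It also adds the following negative sequences to a permanent *record*:

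- $F\bar w$ on $h$;
- $Fw$ on $h-a$, for each body atom $a$ of $h$.

**Audit** runs whenever the registered walls or the record change. For every registered wall $(h,F,w)$ and every recorded sequence $Y$ on $S$, it tests $FYw\bar w$ on $h\times S$. This is a shuffle of the negative sequences $F\bar w$ and $Yw$. If it is positive, Lemma 3.3 gives a notch.

**Merge$(e_1,e_2)$** takes registered walls $e_i=(h_i,F_i,w_i)$ and works on $h_1\times h_2$.

1. If $F_1F_2w_1w_2$ is negative, it records this sequence and fails.
2. Otherwise it tests $F_1F_2\bar w_1w_2\bar w_2$, a shuffle of the negative sequences $F_1\bar w_1w_2$ and $F_2\bar w_2$. If this is positive, it has found a notch.
3. Otherwise $F_1F_2\bar w_1w_2$ is negative, by Lemma 3.1(b). Search, case (i), gives a positive multiple $t$ of $w_2+\lambda w_1$. The procedure returns Register$(h_1\times h_2,F_1F_2t,w_1)$.

Audit lets the learner detect that a wall is too general without finding the offending match.

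**Lemma 3.6** If a registered wall covers a recorded sequence, then Audit finds a notch.

**Proof.** Suppose $(h,F,w)$ covers $Y$ through $\varphi:h\to S$. The pairing $\langle\mathrm{id},\varphi\rangle$ pulls the tested sequence back to $F(\varphi^*Y)w\bar w$. Every vector of $\varphi^*Y$ belongs to $\operatorname{span}(F,w)$. The first one outside $\operatorname{span}F$, if any, has $\ell>0$. By Lemma 3.1(b), the pulled-back sequence satisfies the same forms as $Fw$, so it is positive. Lemma 3.1(c) shows that the tested sequence is positive. □

**Definition 3.6** A wall $(h,F,w)$ **dominates** a wall $(h',F',w')$ if some match $\varphi:h\to h'$ satisfies $\varphi^*F'\subseteq\operatorname{span}F$ and $\varphi^*w'\in\operatorname{span}F+\mu w$ for some $\mu>0$.

Domination is transitive, and a wall covers everything covered by a wall that it dominates. The output of Register dominates its input.

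**Lemma 3.7** If Merge$(e_1,e_2)$ returns a wall $E$ without finding a notch, then $E$ dominates both $e_1$ and $e_2$. Moreover, the projection from the skeleton of $E$ to $h_1$ is onto.

**Proof.** By construction, $E$ dominates $e_1$. The form $\ell$ of $E$ vanishes on $F_2$ and has $\ell(w_2)=-\lambda$. If $\lambda\ge0$, then $E$ covers the recorded sequence $F_2\bar w_2$, contrary to Lemma 3.6. Hence $\lambda<0$, and $E$ dominates $e_2$.

If the projection to $h_1$ missed an atom $a$, then $E$ would cover the recorded sequence $F_1w_1$ on $h_1-a$. This also contradicts Lemma 3.6. □

A wall can be built only after a suitable negative example is known. Until then, the learner conjectures equations alone. A **frame** is a pair $(h,Z)$, where $Z$ is a positive sequence of points taken from examples. It is marked either open or closed.

- An **open** frame contributes to the hypothesis the clause with skeleton $h$ and guard "$z\in\operatorname{span}Z$."
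- In a **closed** frame, the last point of $Z$ is negative. It contributes no clause, but supplies a negative point to Build-wall.

The algorithm Real-learn (Fig. 1) maintains a set of frames and a list $W$ of walls, both initially empty. Its hypothesis $H$ consists of the clauses of the open frames and of the walls in $W$.

```
Real-learn
1. while the equivalence query on H returns (S,c) do Update(S,c)
2. return H

Update(S,c), for a negative instance
1. record c on S
2. for each open frame (h,Z) such that Zc is positive on h×S do
3.     replace it by the closed frame (Condense(h×S,Zc), Zc)

Update(S,c), for a positive instance
1. if cZ is positive on S×h for some closed frame (h,Z) then
2.     e := Register(Build-wall(S×h, cZ, last point of Z))
3.     for each e' in W do
4.         if Merge(e',e) returns a wall, put it in place of e' and return
5.     append e to W
6.     if |W| > n then call Merge on every pair from W
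7. else if Zc is positive on h×S for some open frame (h,Z) then
8.     replace that frame by the open frame (Condense(h×S,Zc), Zc)
9. else add the open frame (Condense(S,c), c)
```

**Fig. 1** Real-learn: an algorithm that learns the target or finds a notch

**Example 3.2** Let the target be

$$\mathit{fuel}(?p;x),\ \mathit{distance}(?p;d),\ x\ge2d\ \to\ \mathit{land}(?p).$$

Positive examples about two different planes, with $(x,d)=(4,1)$ and $(6,1)$, produce an open frame with the target's skeleton and the guard $d=1$. The negative counterexample $(0,1)$ closes this frame. The positive counterexample $(4,2)$ then invokes Build-wall. The examples now span the whole space, so the wall has the guard $x\ge2d$.

**Lemma 3.8** Suppose Update$(S,c)$ finishes without finding a notch.

1. If $(S,c)$ is positive, then $H$ now covers it, as well as everything it covered before.
2. If $(S,c)$ is negative and was covered by $H$, then some frame has been closed.

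**Proof.** In part 1, the claim is immediate for lines 8 and 9. For lines 1–5, it follows from Lemmas 3.5 and 3.7.

In part 2, Lemma 3.6 shows that no wall covers $c$. Thus some open frame $(h,Z)$ covers it, through a match $\varphi$ with $\varphi^*c\in\operatorname{span}Z$. The pairing $\langle\mathrm{id},\varphi\rangle$ pulls $Zc$ back to $Z(\varphi^*c)$, which is positive by Lemma 3.1(b). Hence $Zc$ is positive on $h\times S$, and the frame is closed. □

**Lemma 3.9** In any series of calls to Update, at most $n$ frames are created by line 9. If $W$ reaches length $n+1$, a notch is found.

**Proof.** Call a target clause an *owner* of the frame $(h,Z)$ if it covers $Z$. Every frame has an owner. Replacing a frame can only shrink its set of owners, by Lemma 3.1(a) and (c).

An owner of a frame created by line 9 covers $c$. If it also owned an existing frame, the test in line 1 or line 7 would have succeeded, by Lemma 3.1(d). The sets of owners are therefore pairwise disjoint, which proves the first claim.

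Now let $|W|=n+1$. There are positions $i<j$ whose walls have their positive sequences covered by the same target clause. By Lemma 3.1(d), their merge does not fail. Suppose it returns a wall $E$ without finding a notch. Then $E$ dominates both walls.

Consider the time at which position $j$ was created. Let $e=(h,F,w)$ be the wall appended, and let $e'=(h',F',w')$ be the wall then in position $i$. Merge$(e',e)$ failed, so $F'Fw'w$ was recorded on $h'\times h$. By Lemma 3.7 and transitivity, $E$ dominates both $e'$ and $e$. By Lemma 3.1(d), it covers that recorded sequence. This contradicts Lemma 3.6. □

We can now prove the main theorem.

**Theorem 3.1** Let $\Sigma$ be any linear Horn definition. Given the bounds $n$ and $b$, Real-learn runs in time polynomial in $b$ and $N$, using equivalence and membership queries. It outputs either a notch or an equivalent one-sided definition with at most $2n$ clauses.

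**Proof.** Consider the run until it finds a notch or an equivalence query succeeds. By Lemmas 3.8 and 3.9, it processes at most $n$ negative counterexamples without stopping, and $H$ has at most $2n$ clauses.

A positive counterexample creates a frame, creates a position in $W$, or replaces an open frame or a wall. We show that each replacement raises the rank, taken with $L=\operatorname{span}Z$ for frames and $L=\operatorname{span}(F,w)$ for walls.

The projection from the new skeleton to the old one is onto. For walls, this is Lemma 3.7. For frames, the old sequence is positive on the new skeleton, and hence on its image in the old one. Since the old skeleton was condensed, that image is the whole skeleton.

The new subspace contains the pullback of the old one. If the rank did not increase, Lemma 2.1 would identify the two skeletons and the two subspaces. For walls, domination would also identify the inequalities. The two clauses would then be equivalent. This is impossible, because only the new clause covers the counterexample.

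All these skeletons have at most $l$ atoms of size at most $N$. The number of equivalence queries is therefore $O(nl^3N^2)$.

It remains to bound the work between them. Each counterexample adds at most one point to each frame, and causes at most one call to Build-wall and $O(n^2)$ calls to Merge. A wall in $W$ grows only by being merged with a freshly built wall. Hence all sequences, the record and the list of registered walls have polynomial length. Every queried skeleton is contained in a product of at most three examples or condensed skeletons.

Finally, the numbers stay small. The points of frames are copied from counterexamples, as is the vector $\bar w$ of every wall. Every other vector of a wall is an output of Search. The inputs $z,w$ of Search are such copies, up to sign, or the point $Z(\varepsilon)$ formed from a sequence of them. An output of Search is never used as such an input. By Lemma 3.4, all bit lengths are polynomial. □

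The usual conversion to PAC-learning evaluates hypotheses on examples, which is NP-hard here. Following the approach of ten Cate et al. [9], we fit the sample directly.

**Lemma 3.10** Given $b$ and a labeled sample, a polynomial-time algorithm with membership queries finds either a notch or a consistent one-sided definition. Up to equivalence, this definition belongs to a family of $2^{\mathrm{poly}(b,N)}$ definitions that does not depend on the sample.

**Proof.** Take $n=b$. In each round, call Update on all the positive examples and then on all the negative ones. Stop after a round in which no frame is closed. By Lemma 3.9, there are at most $n+1$ rounds. By Lemma 3.8, the final hypothesis is consistent. The time bound follows as in Theorem 3.1.

The hypothesis has at most $2n$ clauses, each with at most $l$ atoms of size at most $N$. Every subspace $L$ is spanned by points copied from examples, because Build-wall preserves the span and Merge takes the sum of two spans. At most $lN+1$ such points are needed. By Proposition 3.1, the inequality on $L$ can be written with coefficients of absolute value at most $2^b$. Thus the hypothesis has a description of length $\mathrm{poly}(b,N)$. □

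**Corollary 3.1** One-sided definitions are exactly learnable in polynomial time from equivalence and membership queries. They are also PAC-learnable in polynomial time with membership queries.

**Proof.** By Lemma 3.3, there is no notch. For exact learning with an unknown size, run Real-learn with $n=b=1,2,4,\dots$. Abandon a run if it reports a notch, cannot carry out a step, or exceeds its polynomial time bound for the counterexamples seen so far. The first sufficiently large guess succeeds. The PAC claim follows from Lemma 3.10 and Occam's razor [5]. □

The restriction to one inequality is unlikely to be removable. Let $\mathcal U$ be the class of definitions whose clauses have the form $p(x_1,\dots,x_m),\,G\to g$, where $G$ is a guard and $g$ has no arguments. These definitions represent unions of polyhedra.

**Theorem 3.2** Suppose the definitions in $\mathcal U$ with at most two inequalities per clause are polynomial-time learnable with membership queries, either exactly or in the PAC model. Then DNF is PAC-learnable in polynomial time with membership queries and efficiently evaluable hypotheses.

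**Proof.** Given a DNF on $m$ variables, put $\eta=1/(4m)$. For each $i$, take three clauses with the guards

$$x_i\le-\eta,\qquad \eta\le x_i\le1-\eta,\qquad x_i\ge1+\eta.$$

For each term, with positive variables $I$ and negated variables $J$, take a clause with the guard

$$\sum_{i\in I}(1-x_i)+\sum_{j\in J}x_j\le\tfrac12.$$

If no guard of the first kind holds, each coordinate is within $\eta$ of 0 or 1. Each displayed sum is then within $1/4$ of the number of literals falsified by the rounded assignment. The valuation is therefore positive exactly when that assignment satisfies the DNF.

Thus each membership query can be answered with at most one DNF membership query per body atom. Boolean examples become instances with one body atom, on which any linear Horn definition can be evaluated in polynomial time. This also permits the usual simulation of equivalence queries by random examples. □

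Angluin and Kharitonov [2] showed that, if secure signature schemes exist, such a learner would make DNF predictable in polynomial time without queries. Daniely and Vardi [10] rule this out under the assumption that local pseudorandom generators with polynomial stretch exist.

### 3.4 Learnability from Subsumption Queries

Subsumption queries allow the learner to isolate a single piece. We identify guards and subspaces with the sets of valuations that they describe.

**Lemma 3.11** Let $Z$ be a sequence of points on $h$, with $L=\operatorname{span}Z$. Let $\mathcal A$ be a list of polyhedra in $L$ that together contain these points and are contained in one piece. Given $b$, subsumption queries allow us to compute in polynomial time a polyhedron $Q$ such that:

1. $Q$ contains all of $\mathcal A$ and is contained in a piece;
2. $R\cap L=Q$ for every piece $R$ containing $Q$.

The size of $Q$ is polynomial in $b$ and the size of $Z$.

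**Proof.** Suppose first that we can test containment of polyhedra in one fixed piece $R$ containing $\mathcal A$. Start with $Q=L$. While $Q\not\subseteq R$, proceed as follows.

The set $Q\setminus R$ contains a point of polynomial bit length, since such a point is a solution of a linear system of polynomial size. Intersect $Q$ with a box large enough to contain it. Consider the inequalities of the resulting polytope in turn. Make each an equation if the resulting face is still not contained in $R$.

The final face has a vertex $y$ outside $R$, because $R$ is convex. Every inequality tight at $y$ was made an equation when it was considered. Hence the final face is $\{y\}$, and we can compute $y$.

Run Build-wall$(h,Z,y)$, treating $R$ as the only piece. By Proposition 3.1, it finds the restriction to $L$ of an inequality of $R$, and $y$ violates this inequality. Add it to $Q$. Written in lowest terms with respect to a basis chosen from $Z$, it has polynomial size, independently of $y$. Each round finds a new inequality of $R$, so after at most $b$ rounds we have $Q=R\cap L$.

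To implement the test on a polyhedron $P$, ask the subsumption query $\mathcal A\cup\{P\}$. If the answer is yes, add $P$ to $\mathcal A$. At any time, some piece contains $\mathcal A$, and *every* such piece agrees with all the answers so far. The procedure therefore stops within the same time bound, and $Q=R\cap L$ for every piece $R$ containing the final $\mathcal A$.

All tested polyhedra lie in $L$, so $Q$ contains the final $\mathcal A$. Both claims follow. □

**Theorem 3.3** Linear Horn definitions are exactly learnable in polynomial time from equivalence and subsumption queries.

**Proof.** Assume $b$ is known; doubling removes this assumption as in Corollary 3.1. Maintain entries $(h,Z,Q)$, where $Q$ is produced by Lemma 3.11. The hypothesis consists of the clauses $(h,Q)$. Each is subsumed by a target clause, so every counterexample $(S,c)$ is positive.

For each entry, ask whether $Q$ and $c$, pulled back to $h\times S$, lie in one piece. For the first entry that succeeds, delete body atoms of the product as long as this remains true. Then replace the entry by applying Lemma 3.11 to the sequence $Zc$ and the list $\{Q,\{c\}\}$. If no entry succeeds, create a new one in the same way from $S$ and $c$ alone. As with Condense, every resulting skeleton has at most $l$ atoms.

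Call a target clause an owner of an entry if one of its pieces contains $Q$. Replacements only shrink the set of owners. A new entry shares no owner with an old one, since otherwise pairing would have made the corresponding query succeed. Hence there are at most $n$ entries.

In a replacement, the projection to the old skeleton is onto. Otherwise $Q$ would lie in one piece on a proper part of that skeleton, contrary to its minimality. If the rank of $(h,\operatorname{span}Z)$ did not increase, Lemma 2.1 would identify the skeletons and subspaces. Lemma 3.11(2) would then identify the guards. But only the new clause covers $c$, so the rank increases.

There are therefore $O(nl^3N^2)$ counterexamples. Every $Z$ consists of points copied from them, so each step takes polynomial time. □

### 3.5 Learnability from Entailment Queries

An entailment query does not isolate a piece, since the teacher may reason by cases. The next lemma turns this to the learner's advantage. Its construction follows the NP-hardness proof of Bodirsky, Jonsson and von Oertzen [6].

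**Lemma 3.12** Given a notch, satisfiability of 3-CNF formulas can be decided in polynomial time using entailment queries.

**Proof.** Let the notch lie on $S$, and write its segment as $z(\tau)=(1-\tau)u+\tau v$. We know a positive interval $[\alpha_0,\beta_0]$ of parameters. Let $[\alpha,\beta]\subset(0,1)$ be the maximal positive interval containing it, and put $\delta=(\beta_0-\alpha_0)/8$.

One entailment query decides whether an interval is entirely positive. By bisection, find rationals $a,a'\in[0,1]$ with

$$a<\alpha\le a+\delta,\qquad a'-\delta\le\beta<a'.$$

By maximality, both $[a,\alpha)$ and $(\beta,a']$ contain negative parameters. Rescale $[a,a']$ to $[0,1]$. The negative parameters in this interval now lie in $[0,1/8]\cup[7/8,1]$ and occur in both parts.

Given a 3-CNF formula, take a copy of $S$ for each variable $j$. Constrain its valuation to be $z(\tau_j)$, where $0\le\tau_j\le1$ in the new scale. Represent the two literals of variable $j$ by $\tau_j$ and $1-\tau_j$. For each clause of the formula, require its three literals to sum to at least $1/2$.

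When all copies are negative, three false literals sum to at most $3/8$, whereas one true literal contributes at least $7/8$. Thus a solution making all copies negative exists exactly when the formula is satisfiable. This is exactly when the entailment query is answered no. □

**Definition 3.7** A class $\mathcal C$ of linear Horn definitions is **tractable** on a set $X$ of instances if two problems are decidable in polynomial time: whether a definition belongs to $\mathcal C$, and whether a given member of $\mathcal C$ covers a given instance from $X$.

**Theorem 3.4** If $\mathcal C$ is tractable on $X$, then $\mathcal C$ is PAC-learnable in polynomial time with entailment queries, under every distribution on $X$. The output is a member of $\mathcal C$ or a one-sided definition.

**Proof.** Draw a sample and apply Lemma 3.10; membership queries are special entailment queries. If the result is a consistent definition, output it.

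Otherwise we have a notch. Finding a member of $\mathcal C$ of size at most $b$ consistent with the sample is an NP search problem, and the target is a solution. Solve it by self-reduction, using Lemma 3.12.

In either case, the output is consistent and is equivalent to a member of a fixed family of $2^{\mathrm{poly}(b,N)}$ definitions. By Occam's razor [5], a sample of polynomial size suffices. □

**Corollary 3.2** The class $\mathcal U$ of unions of polyhedra is PAC-learnable in polynomial time, with hypotheses in $\mathcal U$, from entailment queries that are single Horn clauses.

**Proof.** The class is tractable. An entailment query about several skeletons is equivalent to one Horn clause whose body is the union of their bodies. Every condensed skeleton has exactly one body atom, so a one-sided output also belongs to $\mathcal U$. □

## §4 Learnability of Goal-Decomposition Rules

A d-rule reduces a goal to subgoals under stated conditions. Reddy and Tadepalli translate it into a Horn clause by giving each literal two situation parameters and ordering situations with a predicate `not-after`.

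A **metric d-rule** uses real times as situation parameters, and may have further numeric arguments for resources. It may impose linear equations and non-strict inequalities on all these arguments. For example:

```
       goal:  land(?p; t4)
   subgoals:  descend(?p; t0, t1), approach(?p, ?r; t2, t3)
 conditions:  fuel(?p; x), free-runway(?r)
constraints:  t1 = t2,  t3 = t4,  2(t1 - t0) + 3(t3 - t2) <= x
```

The goal becomes the head of a skeleton, the conditions and subgoals become its body, and the constraints become its guard. A shared situation becomes an equation between slots, and `not-after` becomes an inequality. The rule above is one-sided: its subgoals are consecutive and share one budget. Adding a deadline would introduce a second inequality.

A set of non-recursive metric d-rules for one goal is thus a linear Horn definition. Corollary 3.1 and Theorems 3.3 and 3.4 give the following.

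**Corollary 4.1** For non-recursive metric d-rules for one goal, with queries ranging over all skeletons and valuations:

1. rules with at most one inequality each are exactly learnable in polynomial time from equivalence and membership queries;
2. arbitrary rules are exactly learnable in polynomial time from equivalence and subsumption queries;
3. every tractable class is PAC-learnable in polynomial time with entailment queries.

The teacher in part 2 is the numeric counterpart of the one used in the experiments of [17], which matched each query against individual target rules. In all three parts, a query need not describe an executable plan.

## §5 Discussion

Corollary 3.1 contains the learnability theorem of Reddy and Tadepalli [17] as the case without numeric arguments. The use of a product followed by deletion of literals comes from their algorithm. Similar methods learn schema mappings and unions of conjunctive queries [8, 9]. Generalization relative to a constraint theory was studied by Page and Frisch [15].

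On the geometric side, Baum [4] used queries between positive and negative examples to locate bounding hyperplanes. Kwek and Pitt [14] proved that intersections of halfspaces are PAC-learnable with membership queries in polynomial time, and Goldberg and Kwek [12] studied exact learning of polytopes. Up to complementation and the treatment of boundaries, those targets correspond to one-sided members of $\mathcal U$ without equations. In our setting, a short definition can induce exponentially many halfspaces on one scene, so they cannot be collected individually. Merge and Audit address this difficulty. The lexicographic perturbation underlying them is a standard device of linear programming [11].

The absence of notches corresponds to essential convexity of the negative regions. Bodirsky, Jonsson and von Oertzen [6] showed that this property separates the tractable from the NP-hard semilinear extensions of linear programming. The negation of a one-sided guard is a Horn disjunctive linear relation in the sense of Jonsson and Bäckström [13]. Those works concern relations that are given explicitly. Theorem 3.1 shows that, for an unknown first-order target, ground queries suffice either to learn it or to exhibit a failure of essential convexity.

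The idea of simulating an NP oracle with a teacher's answers appears in Bshouty et al. [7], who use subset and superset queries with expressive formulas. Our queries contain only conjunctions of linear constraints, whose satisfiability is decidable in polynomial time. The additional power must be extracted from the target, and Real-learn handles the case in which it is not found. Under the assumptions cited after Theorem 3.2, Corollary 3.2 separates ground from non-ground Horn queries for the same class. This gives a precise sense in which first-order queries are stronger than ground ones. The price is that the teacher answers coNP-hard questions.

Several questions remain. We do not know whether tractability can be dropped from Theorem 3.4; without it, the natural consistency search lies at the second level of the polynomial hierarchy. Strict inequalities invalidate Lemma 3.1(a) and require a different argument. Our results also do not cover recursive definitions, or numeric variables that occur only in a target guard.
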